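# A Short Proof of the Corrected Privacy Bound for Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Federated learning algorithms often rely on random sampling to reduce the noise needed for differential privacy. The main theorem of Hu, Guo, Li, Pei and Gong claims such a reduction from two sources, the sampling of records and the dropping of devices. We show that the theorem is false as printed. We then prove its noise formula, unchanged and with explicit constants, under the secret-sampling hypothesis implicit in its derivation and two restrictions on the privacy budget. None of these three conditions can be deleted. The proof replaces the usual analysis of the subsampled Gaussian mechanism by one pointwise inequality, which treats both levels of sampling and both directions of the privacy loss together. It also gives a guarantee for the unmodified algorithm against a server that sees which devices are active.**

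## I. Introduction

Devices that train personalized models together must exchange updates, and these updates can expose their data. Hu et al. [1] address this problem by adding Gaussian noise at two places in a federated multi-task method of the type introduced in [2]. Their end-to-end privacy theorem [1, Theorem 5] says how much noise suffices when a device is active with probability $p$ and samples its records with probability $q$.

Two issues arise with this theorem. First, its proof is short only because it invokes the subsampled Gaussian estimate of Abadi et al. [3], once for $q$ and once for $p$. The standard proofs of such estimates use series expansions or split integrals [3]–[5]. Second, that estimate requires the sampling to be secret, whereas a server knows which devices have answered it.

The printed theorem is in fact false, so we cannot prove it at its literal strength. We give a short proof of a corrected statement instead. Our contributions are the following.

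- We bound the positive and negative moments of a mixture of likelihood ratios using only convexity and scalar inequalities (Lemma 2). No series, splitting of integrals, reduction to one dimension or upper bound on the sampling rates is needed.
- We deduce the noise formula of [1], with its full dependence on all parameters, under secret sampling and in a corrected range of budgets (Theorem 1). No earlier privacy result is used.
- We derive guarantees for the algorithm of [1] with hidden and with visible drop-outs (Corollaries 1 and 2).
- We refute the printed statement and show that each correction is needed (Proposition 1).

The convergence theorems of [1] are separate results and are not considered here.

Section II gives the preliminaries, and Section III describes the algorithm and the threat model. Section IV contains the proof and Section V the counterexamples. Section VI discusses related work, and Section VII concludes.

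## II. Preliminaries

Two datasets are *neighbors* if they differ in one record. A mechanism is $(\epsilon,\delta)$-differentially private (DP) if its output laws $P,P'$ on any neighbors satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. This inequality passes to functions of the output, and it can be averaged over coins whose law does not depend on the data. We may therefore reveal extra variables and condition on such coins. Throughout, $\epsilon>0$, $0<\delta<1$ and
$$L:=\log(1/\delta).$$

We need one standard Gaussian computation (cf. [6, Ch. 2]).

**Lemma 1** (Gaussian privacy loss)**.** *Let $Z_1,Z_2$ be independent standard Gaussian vectors. Let $v_1$ be a fixed vector and $v_2$ a function of $Z_1$, with $\|v_1\|^2+\|v_2\|^2\le\rho^2$ and $0<\rho\le1$. Then*
$$z:=v_1^TZ_1+v_2^TZ_2-\tfrac12(\|v_1\|^2+\|v_2\|^2)$$
*satisfies $\mathbb E e^z=1$ and $\mathbb E e^{z^2/(8\rho^2)}\le2$.*

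*Proof:* Put $Y=v_1^TZ_1+v_2^TZ_2$. Integrating over $Z_2$ and then $Z_1$ gives $\mathbb Ee^z=1$ and $\mathbb Ee^{tY}\le e^{t^2\rho^2/2}$ for all real $t$. With an independent $Z_0\sim\mathcal N(0,1)$,
$$\mathbb Ee^{Y^2/(4\rho^2)}=\mathbb Ee^{Z_0Y/(\sqrt2\rho)}\le\mathbb Ee^{Z_0^2/4}=\sqrt2 .$$
Finally, $z^2\le2Y^2+\rho^4/2$ and $\sqrt2\,e^{1/16}<2$. ∎

## III. Problem Setting

### A. The Algorithm and the Printed Claim

Fix one device. It holds $n$ records $(x_i,y_i)$ with $\|x_i\|\le1$, and $X$ is the matrix with columns $x_i$. It stores a dual vector $\alpha$, initially zero. The server sends it a model $w$, initially zero, and its diagonal entry $\Omega_0$ of the task covariance matrix.

In each round the device is active with probability $p\in(0,1]$, independently of everything else. An active device executes the following lines of [1, Algorithm 1].

- **Line 4.** Compute an exact or approximate minimizer $\Delta\alpha$ of
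$$\sum_i\ell_i^*(-\alpha_i-\Delta\alpha_i)+w^TX\Delta\alpha+\frac{\beta\Omega_0}{4\lambda}\|X\Delta\alpha\|^2 .$$
- **Line 5.** Set $\alpha\leftarrow\alpha+\xi\Delta\alpha$.
- **Line 6.** Set $a=\Delta\alpha+s_1\sigma_1Z_1$.
- **Line 7.** Set $u=\xi Xa+s_2\sigma_2Z_2$, which is uploaded.

Here $\ell_i^*$ is the conjugate of the loss on record $i$, the numbers $\lambda,\beta>0$ and $\xi\in(0,1]$ are parameters, and $Z_1,Z_2$ are fresh standard Gaussian vectors. The solver in line 4 samples each record with probability $q$. The scales $s_1,s_2$ are meant to be sensitivities, and [1, Corollaries 2 and 3] give the values
$$s_1=\frac{8\lambda+\beta}{\beta n},\qquad s_2=2\xi\|a\|.\tag{1}$$

Let $K$ count all rounds, across outer iterations, and let $r>0$ be the ratio of the budget of line 7 to that of line 6. Theorem 5 of [1] asserts that there are constants $c_1,c_2$ for which the algorithm is $(\epsilon,\delta)$-DP whenever $\epsilon<c_1p^2K$ and
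$$\sigma_1\ge\sigma,\qquad\sigma_2\ge\frac\sigma r,\qquad\text{where }\ \sigma:=c_2\,\frac{p\sqrt{(q^2+r^2)KL}}{\epsilon}.\tag{2}$$

### B. Threat Model

Condition on the data and coins of the other devices. Everything the server computes is then a function of what it receives from our device.

The derivation in [1] treats line 6 as a Gaussian mechanism subsampled at rate $q$, line 7 as a Gaussian mechanism given $a$, and the pair as subsampled at rate $p$. The following assumption states what this treatment takes for granted.

**Assumption 1** (Secret sampling)**.** *Fix any two neighbors. Possibly after conditioning on data-independent coins, the adversary sees a function of $K$ successive pairs $(a,u)$. Given the earlier pairs, each pair is distributed as*
$$a=f_1+g_1(\omega)+s_1\sigma_1Z_1,\qquad u=f_2(a)+g_2(\omega,a)+s_2\sigma_2Z_2,$$
*where $\omega,Z_1,Z_2$ are independent and:*

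1. *$f_1,f_2,s_1,s_2$ are the same for both datasets, and $s_2$ may depend on $a$;*
2. *$\|g_1\|\le s_1I_1(\omega)$ and $\|g_2\|\le s_2I_2(\omega)$ for indicators with $\Pr(I_1=1)\le pq$ and $\Pr(I_2=1)\le p$.*

*All these objects may depend on the earlier pairs. The shifts, the indicators and the law of $\omega$ may also depend on the dataset.*

In the intended reading, $I_2$ indicates that the device is active, and $I_1$ that it is active and samples the differing record. The unmodified algorithm need not satisfy the assumption with these rates. We return to it in Section IV-C.

## IV. Privacy Analysis

### A. One Iteration

The next lemma says that the privacy cost of a mixture is governed by the *average* scale of its components. The largest scale only limits the order of the moment. We write $\langle\cdot\rangle$ for the average over a random index $\omega$, and $\mathbb E$ for the expectation over a separate source of noise.

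**Lemma 2** (Per-iteration privacy loss)**.** *Let $z_\omega$ and $T_\omega\ge0$ be jointly measurable random variables, and let $\tau_\omega\ge0$ and $\gamma\ge1$ be numbers, such that for every $\omega$*
$$\mathbb Ee^{z_\omega}=1,\qquad|z_\omega|\le\tau_\omega T_\omega,\qquad\mathbb Ee^{T_\omega^2}\le2,\qquad4\gamma\tau_\omega^2\le1 .$$
*Put $\Lambda=\langle e^z\rangle$ and $\mu=\langle\tau\rangle$. Then*
$$\mathbb E\Lambda^{\pm\gamma}\le e^{9\gamma^2\mu^2}.$$

*Proof:* Assume $\mu>0$, since otherwise $\Lambda=1$. Put
$$U=\log\Lambda,\qquad S=\langle|z|\rangle,\qquad\Phi=\langle(\tau/\mu)\,e^{T^2}\rangle .$$
The weights $\tau/\mu$ average to one, so $\mathbb E\Phi\le2$.

We have $\langle z\rangle\le U\le\langle e^z-1\rangle$. The inequality $e^x\le x+e^{x^2}$ also gives $\Lambda\le S+\langle e^{z^2}\rangle\le e^S\langle e^{z^2}\rangle$. Hence
$$|U|\le\langle|z|e^{|z|}\rangle,\qquad e^{|U|}\le e^S\langle e^{z^2}\rangle.\tag{3}$$
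Jensen's inequality bounds each of the three factors on the right in terms of $\Phi$:
$$\begin{aligned}
\langle|z|e^{|z|}\rangle^4&\le\mu^4\langle(\tau/\mu)\,T^4e^{2T}\rangle\le16\mu^4\Phi,\\
e^{4\gamma S}&\le e^{4\gamma^2\mu^2}e^{(S/\mu)^2}\le e^{4\gamma^2\mu^2}\Phi,\\
\langle e^{z^2}\rangle^{4\gamma}&\le\langle e^{4\gamma\tau^2T^2}\rangle\le1+\langle4\gamma\tau^2(e^{T^2}-1)\rangle\le\Phi .
\end{aligned}$$
The first line uses $\tau\le\frac12$ and the fact that $t^4e^{2t-t^2}$ has maximum $16$, at $t=2$. The second uses $S/\mu\le\langle(\tau/\mu)T\rangle$. The third uses $4\gamma\tau^2\le\min\{1,\tau/\mu\}$, which holds because $\tau,\mu\le1/(2\sqrt\gamma)$. Substituting in (3),
$$U^2e^{\gamma|U|}\le4\mu^2e^{\gamma^2\mu^2}\Phi .$$

The function $\varphi(x)=e^x-1-x$ lies between $0$ and $\frac12x^2e^{|x|}$. For $k=\pm\gamma$ we therefore have the pointwise inequality
$$\Lambda^k-1-k(\Lambda-1)=\varphi(kU)-k\varphi(U)\le\gamma^2U^2e^{\gamma|U|}\le4\gamma^2\mu^2e^{\gamma^2\mu^2}\Phi.\tag{4}$$
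Since $\mathbb E\Lambda=1$, taking expectations gives $\mathbb E\Lambda^k\le1+8\gamma^2\mu^2e^{\gamma^2\mu^2}\le e^{9\gamma^2\mu^2}$. ∎

### B. All Iterations

**Theorem 1** (End-to-end privacy loss)**.** *Suppose that Assumption 1 holds, and put $\kappa=(q^2+r^2)/(1+r^2)$. If*
$$\epsilon\le27\kappa p^2K\qquad\text{and}\qquad\epsilon\le2L,$$
*then the noise levels (2) with $c_2=72$ give $(\epsilon,\delta)$-DP. If $I_1\equiv0$, the same holds with $\kappa=1$.*

*Proof:* Put $\gamma=6L/\epsilon\ge3$. Let $R$ be the law of the $K$ pairs when all shifts $g_1,g_2$ are set to zero. This law is the same for both datasets, and all expectations below are taken under it.

Fix a dataset, a round and the earlier pairs. For given $\omega$, the density of the new pair relative to $R$ is $e^{z_\omega}$. Here $z_\omega$ is as in Lemma 1, with $v_i=g_i/(s_i\sigma_i)$ and $0/0$ read as $0$. The density of the new pair is thus $\langle e^z\rangle$.

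Put $\rho_\omega^2=(I_1+r^2I_2)/\sigma^2$, which bounds $\|v_1\|^2+\|v_2\|^2$, and put $\tau_\omega=\sqrt8\,\rho_\omega$. Then
$$4\gamma\tau_\omega^2\le\frac{32\gamma(1+r^2)}{\sigma^2}=\frac{\epsilon}{27\kappa p^2K}\le1,\qquad
\langle\tau\rangle\le\frac{\sqrt8\,p(q+r)}{\sigma}\le\frac{\epsilon}{18\sqrt{KL}} .$$
If $I_1\equiv0$, the factor $1+r^2$ can be replaced by $r^2\le q^2+r^2$, which removes $\kappa$.

By Lemma 1, we may apply Lemma 2 with $T_\omega=|z_\omega|/\tau_\omega$. It bounds the conditional moments of order $\pm\gamma$ of this round's density by $e^{L/K}$. Integrating out the rounds from last to first, the densities $\Lambda=dP/dR$ and $\Lambda'=dP'/dR$ of the two full transcripts satisfy
$$\mathbb E\Lambda^\gamma\le e^L,\qquad\mathbb E(\Lambda')^{-\gamma}\le e^L .$$

Let $t=e^{\epsilon/2}$. By Bernoulli's inequality, $x-1\le x^\gamma/\gamma$ and $1-x\le x^{-\gamma}/\gamma$ for $x>0$. Hence
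$$\Lambda-e^\epsilon\Lambda'=t\big[(\Lambda/t-1)+(1-t\Lambda')\big]\le\frac{t^{1-\gamma}}{\gamma}\big[\Lambda^\gamma+(\Lambda')^{-\gamma}\big].$$
Integrating over any event $E$ gives
$$P(E)-e^\epsilon P'(E)\le\frac2\gamma\,e^{\epsilon/2-3L+L}\le e^{-L}=\delta.\qquad∎$$

When $q=1$ or $r\ge1$, we have $\kappa\ge\frac12$, so the first restriction is the printed one, $\epsilon<c_1p^2K$, with $c_1=13$. A budget $\epsilon>2L$ is handled by applying the theorem with the smaller failure probability $e^{-\epsilon/2}$.

### C. Consequences for the Algorithm

If drop-outs are hidden and uploads are clipped, the printed formula holds for all $q$ and $r$ and for every local solver.

**Corollary 1** (Hidden drop-outs)**.** *Suppose that $\xi Xa$ is clipped to a fixed norm $s_2$ before noise is added in line 7. Suppose also that in an inactive round the server receives $s_2\sigma_2Z_2$, for instance from a trusted relay, and has no other sign of inactivity. Then (2) with $c_2=72$ gives $(\epsilon,\delta)$-DP for $\epsilon\le\min\{27p^2K,2L\}$.*

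*Proof:* The output of line 6 is never sent, so take the first member of each pair in Assumption 1 to be constant, with $I_1\equiv0$. Let $\omega$ consist of the activity indicator $I_2$ and the clipped vector, with their conditional law given the earlier uploads. Take $f_2=0$, and let $g_2$ be $I_2$ times the clipped vector. Theorem 1 applies. ∎

We next consider the honest-but-curious server of [1], which sees who is active.

**Corollary 2** (Visible drop-outs)**.** *Let $s_2=2\xi\|a\|$ and $N=\min\{K,\lceil2pK+L\rceil\}$. Consider either of the following cases.*

*(a) The algorithm is unmodified. For neighbors run with the same coins and the same received messages, the increments $\Delta\alpha$ differ by at most $s_1$ in every round. In this case set $q=1$.*

*(b) Line 5 is moved after line 6 and adds $\xi a$ to $\alpha$. The solver reads only a fresh secret sample containing each record independently with probability $q$. Adding one record to the sample changes $\Delta\alpha$ by at most $s_1$.*

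*If $\epsilon\le\min\{27\kappa N,2L\}$ and*
$$\min\{\sigma_1,r\sigma_2\}\ge\frac{72\sqrt{(q^2+r^2)NL}}{\epsilon},$$
*then the server's view is $(\epsilon,2\delta)$-DP. It is $(\epsilon,\delta)$-DP if $N=K$.*

*Proof:* The number $M$ of active rounds satisfies $\mathbb Ee^M\le e^{(e-1)pK}$. Hence $\Pr(M>N)\le\delta$, and this probability is zero if $N=K$. Condition on an activity pattern with $M\le N$, reveal every $a$, and pad with data-independent rounds. It suffices to verify Assumption 1 with $N$ rounds and activity rate $1$.

Let the neighbors have matrices $X,X'$ and differ in record $j$. Take $f_2(a)=\xi X'a$ and $I_2=1$. This is allowed because $\|\xi(X-X')a\|\le2\xi|a_j|\le s_2$.

In case (a), condition on the solver's coins, let $f_1$ be the increment for the second dataset, and take $I_1=1$. In case (b), the earlier pairs determine $\alpha$. Condition on all solver coins except those that sample record $j$. Let $f_1$ be the increment computed without record $j$, and let $I_1$ indicate that this record is sampled. ∎

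For $pK\ge L$ and $\delta\le\frac12$, this noise level is, up to a constant, (2) with $\sqrt p$ in place of $p$. We make no accuracy claim for the modified algorithms.

## V. Counterexamples

**Proposition 1.** *For any constants $c_1,c_2>0$, the conditions $\epsilon<c_1p^2K$ and (2) fail to imply $(\epsilon,\delta)$-DP in each of the following settings:*

*(a) the algorithm with the scales (1), even for $p=q=r=1$;*

*(b) the algorithm with exact sensitivities and visible drop-outs, even for $\kappa=1$ and $\epsilon\le2L$;*

*(c) Assumption 1 with $\epsilon\le2L$;*

*(d) Assumption 1 with $\kappa=1$.*

Part (a) refutes the printed theorem. Parts (b), (c) and (d) show, respectively, that secret sampling, the factor $\kappa$ and the bound on $\epsilon/L$ cannot be deleted from Theorem 1.

*Proof:* Take equality in (2). Use one device, scalar features, $K=1$, $\xi=\beta=\Omega_0=1$ and $\lambda=\frac12$. Let the loss be $\frac12(v-y)^2$ on predictions $v\in[-1,1]$. Then $\ell_i^*(-\alpha)=h(y_i-\alpha)-y_i^2/2$, where $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-\frac12$ otherwise. This conjugate is convex and differentiable with derivative bounded by $1$, as [1] requires.

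Let $|x_1|=1$ and $y_1\in\{0,1\}$, and let all other records be $(0,0)$. The unique minimizer in line 4 is $\Delta\alpha=(y_1/2,0,\dots,0)$, and
$$u=x_1a_1+2\sigma_2\|a\|Z_2 .$$

*(a)* Take $x_1=1$ and compare $y_1=0$ with $y_1=1$. Fix $\epsilon<c_1$ and $\delta$, and let $n\to\infty$. Since $s_1=5/n$, the norm of the noise in line 6 tends to zero in probability. So $u$ tends in law to $0$ in the first case and to $\mathcal N(\frac12,\sigma_2^2)$ in the second. For small $\eta>0$, the event $|u|>\eta$ has limiting probability zero in the first case and greater than $\delta$ in the second.

*(b)* Take $n=q=r=1$, and let the possible records be $(x_1,y_1)=(\pm1,1)$. The exact sensitivities are $s_1=0$ and $s_2=1$, and an active device sends
$$u=x_1/2+\sigma_2Z_2.\tag{5}$$
Fix $p<1/(2c_2)$ and $\epsilon<c_1p^2$, and let $\delta\to0$. Let $E$ be the event that the device is active and $u>2\epsilon\sigma_2^2$. On $E$, the likelihood ratio of $x_1=1$ to $x_1=-1$ is $e^{u/\sigma_2^2}\ge e^{2\epsilon}$. Therefore
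$$P(E)-e^\epsilon P'(E)\ge(1-e^{-\epsilon})\,p\Pr(Z_2>2\epsilon\sigma_2)=\delta^{4c_2^2p^2+o(1)},$$
which eventually exceeds $\delta$.

*(c)* Use the datasets of (a) with $s_1=\frac12$, and let the solver optimize one uniformly random coordinate. Assumption 1 holds with $p=1$, $q=1/n$, $f_1=0$, $f_2(a)=a_1$ and $g_2=0$. Fix $\epsilon<c_1$ and take $r=1/n$ and $\delta=n^{-2}$. Then $\sigma_2=O(\sqrt{\log n})$ and $\sigma_1=\sigma_2/n$.

If $y_1=0$, then $\mathbb Eu^4=O(\sigma_2^4n^2\sigma_1^4)=O(n^{-2}\log^4n)$, so $\Pr(u\ge\frac12)=o(1/n)$. If $y_1=1$, then $u\ge\frac12$ whenever coordinate $1$ is chosen and both noise terms are nonnegative. This has probability $1/(4n)$, so privacy fails for large $n$.

*(d)* Repeat (5) independently $K$ times with $p=q=r=1$. This satisfies Assumption 1. The sign of the sum equals $x_1$ except with probability at most $e^{-K/(8\sigma_2^2)}$. Privacy would therefore force
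$$1-\delta\le(1+e^\epsilon)\exp\Big(-\frac{\epsilon^2}{16c_2^2L}\Big).$$
This is false for any fixed $\delta$ when $\epsilon=c_1K/2$ and $K$ is large. ∎

## VI. Related Work

The closest earlier work concerns the subsampled Gaussian mechanism. Abadi et al. [3] expand its moments binomially and estimate the terms, assuming a sampling rate below $1/(16\sigma)$. Bun et al. [4] and Mironov, Talwar and Zhang [5] give closed-form bounds for rates up to $1/10$ and $1/5$, respectively. The proof in [5] reduces to one dimension, compares the two directions of the divergence in a separate theorem, splits an integral, and treats its tail in three cases. Wang, Balle and Kasiviswanathan [7] and Steinke [8, Theorem 38] treat more general subsampled mechanisms.

For the purpose of proving (2), Lemmas 1 and 2 replace these analyses and cover the nested sampling in one application. The case $q=0$, $I_1\equiv0$ of Theorem 1 is the noise calibration of [3, Theorem 1] for $\epsilon\le2L$. The price of the shorter proof is a larger constant, and numerical accountants such as [5], [9] remain preferable for choosing noise in practice.

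Several ingredients are borrowed. Multiplying conditional moments across rounds is the moments accountant of [3], and cancelling the linear term through $\mathbb E\Lambda=1$ is common to [3]–[5]. The sub-Gaussian view of privacy loss is due to Dwork and Rothblum [10]. The inequality $e^x\le x+e^{x^2}$ and the completion of the square in Lemma 2 are standard sub-Gaussian tools [11, Sec. 2.5]. Gaussian mechanisms with a random sensitivity were studied in [12]. What we add is the combination of these tools into the pointwise bound (4).

The role of secrecy in device sampling is also known. Hasırcıoğlu and Gündüz [13] analyze nested device and record sampling with both hidden and disclosed participation. A privacy loss of order $q\sqrt{pK}$ under random participation appears in [14]. Feldman, McMillan and Talwar [15] use dummy messages to restore amplification when batch sizes are observable. Damaskinos et al. [16] identify stored auxiliary state as a source of leakage in coordinate descent and perturb the stored dual variables, which is the modification used in Corollary 2(b).

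## VII. Conclusion

The end-to-end privacy theorem of [1] does not hold as printed. Its noise formula is valid under secret sampling in the range $\epsilon\le\min\{27\kappa p^2K,\,2\log(1/\delta)\}$, where it follows from one pointwise inequality for mixtures of likelihood ratios. When the server sees drop-outs and the sensitivities are valid, the same argument gives a guarantee in terms of the number of active rounds.
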